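\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{KL}(Q\|P)}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\LS}{\mathcal{LS}_n}
\newcommand{\cips}{\hat R^{\tau}_n}
\newcommand{\cvc}{\hat R^{\tau,\xi}_n}
\newcommand{\Bn}{\mathcal{B}^{\tau}_n}
\newcommand{\Vn}{\mathcal{V}^{\tau}_n}
\newcommand{\eps}{\varepsilon}

\title{PAC-Bayesian Offline Contextual Bandits With Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Sakhi, Alquier and Chopin that their Catoni-type certificate for off-policy learning never exceeds the certificate of London and Sandler. We evaluate the first certificate at one explicit temperature, where the comparison reduces to $e^\lambda\ge 1+\lambda+\lambda^2/2$. The argument uses no binary relative entropy, duality, Pinsker-type inequality or optimization. It covers all values of the parameters and gives an explicit gap. We also prove from first principles that both certificates are valid for every sample size, and we recover the Bernstein-type certificate of the same authors with a range constant that is never larger than theirs.
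\end{abstract}

\section{Introduction}

A decision system is often retrained on the logs of its previous version. Before the new policy is deployed, one would like a \emph{certificate}: an upper bound on its risk that is computed from the logs and holds with high probability. A smaller certificate allows more improvements to be confirmed offline.

London and Sandler \cite{LS} obtained a PAC-Bayesian certificate for clipped inverse propensity scoring (IPS). Sakhi, Alquier and Chopin \cite{SAC} built another one on Catoni's bound \cite{Catoni}, and proved that it is at least as tight for every dataset, prior and posterior. We take this comparison, their Theorem 4.3, as the main theorem of their paper. Its proof passes through the inverse of the binary relative entropy and imports two results about that function.

In this work, we compare the two certificates directly. The proof, in Appendix~\ref{app:main}, is one substitution and depends on no lemma. Since the comparison matters only if the certificates are valid, we also give short and complete proofs of the risk bounds of \cite{SAC}. Throughout, citations serve for attribution only.

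\section{Preliminaries}

\subsection{Setting}

We keep the notation of \cite{SAC}. Contexts $x\in\mathcal X$ have law $\nu$, actions lie in $[K]$, and costs satisfy $c(x,a)\in[-1,0]$. A policy $\pi$ has risk
\[
R(\pi)=\E_{x\sim\nu,\,a\sim\pi(\cdot|x)}[c(x,a)].
\]
The dataset $\mathcal D_n$ consists of $n\ge1$ independent triples $(x_i,a_i,c_i)$ with $x_i\sim\nu$, $a_i\sim\pi_0(\cdot|x_i)$ and $c_i=c(x_i,a_i)$. The logging policy $\pi_0$ may give probability zero to some actions. For a clipping level $\tau\in(0,1]$ and a control variate $\xi\in[-1,0]$, put
\[
\cvc(\pi)=\xi+\frac1n\sum_{i=1}^n\frac{\pi(a_i|x_i)}{\max\{\pi_0(a_i|x_i),\tau\}}\,(c_i-\xi).
\]
The clipped IPS estimator is $\cips=\hat R_n^{\tau,0}$. Its values lie in $[-1/\tau,0]$.

\subsection{Related Work: Proof Techniques}

The proof of the comparison in \cite{SAC} has two ingredients. The first identifies Catoni's bound, optimized over its temperature $\lambda$, with the inverse of the binary relative entropy \cite{Germain09,Letarte}. The second bounds this inverse by a refined Pinsker inequality, as in \cite{McAllester}.

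The closest work to ours, and the shortest earlier route that we know, is that of Rodr\'iguez-G\'alvez, Thobaben and Skoglund \cite[Section 2.2]{RTS} on general bounded losses. They linearize the numerator of Catoni's bound, change variables to $\gamma=(1-e^{-\lambda})^{-1}$, relax the resulting coefficient $\gamma\ln\frac{\gamma}{\gamma-1}$, and minimize over $\gamma$. The outcome is their \emph{mixed-rate} bound. After rescaling, it gives the comparison together with the gap in Theorem~\ref{thm:main}, so that gap is due to them. We keep their linearization and replace the other three steps by one substitution. Thiemann et al.\ \cite{Thiemann} gave an earlier relaxation with a free parameter.

The validity of the certificates rests on Maurer's exponential moment bound $2\sqrt n$ \cite{Maurer}. He reduces it to a binomial sum, which he estimates using Stirling's formula with remainder and a Riemann sum for a beta integral. This covers $n\ge8$, and the remaining cases are checked by computation in \cite[Lemma 19]{Germain15}. One can also reach all $n$ through regret bounds for mixture strategies in coding \cite{WST} or betting \cite{Jang}.

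\paragraph{Limitations.} Both routes to the comparison solve a minimization problem, either exactly or after a relaxation. An upper bound on an infimum needs only one good point. Likewise, the constant $2\sqrt n$ leaves enough room to avoid sharp estimates of factorials.

\paragraph{Contributions.} Our contribution lies in the proofs.
\begin{itemize}
\item We prove the comparison theorem from one value of $\lambda$ and two Taylor inequalities for the exponential.
\item We prove validity for all $n\ge1$ at once. We keep Maurer's reduction to coin tosses, and bound the binomial sum using the monotonicity of $(1+1/j)^j$.
\item We obtain the bias and variance terms of the Bernstein-type certificate from a single expansion, with no separate Bernstein lemma.
\end{itemize}

\section{From Decision Rules to Policies}

Each parameter $\theta\in\Theta$ selects an action $a_\theta(x)$, for example by maximizing a score with a fixed rule for ties. The map $(\theta,x)\mapsto a_\theta(x)$ is assumed measurable. The associated decision rule is $d_\theta(a|x)=\mathbf 1[a=a_\theta(x)]$, and a distribution $Q$ on $\Theta$ defines the policy $\pi_Q=\E_{\theta\sim Q}[d_\theta]$. With enough decision rules, every policy arises in this way.

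\begin{theorem}[{\cite[Theorem 3.1]{SAC}}]\label{thm:mix}
For every policy $\pi$, there is a distribution $Q_\pi$ on the functions $f:\mathcal X\times[K]\to\{0,1\}$ such that $\pi(a|x)=Q_\pi\big(\arg\max_{a'}f(x,a')=a\big)$ for all $x$ and $a$.
\end{theorem}

Appendix~\ref{app:mix} obtains this from standard inverse transform sampling, in place of Kolmogorov's extension theorem. The risk and its estimators are affine in the policy, so their values at $\pi_Q$ are the $Q$-averages of their values at $d_\theta$.

\section{PAC-Bayesian Analysis}

\subsection{Certificates for clipped IPS}

Let $P$ be a prior on $\Theta$, let $\delta\in(0,1]$, and let $\KL$ denote the Kullback--Leibler divergence. We abbreviate
\[
\eps=\frac{\KL+\ln(2\sqrt n/\delta)}{n}>0,
\qquad
q=1+\tau\cips(\pi_Q)\in[0,1].
\]
The two certificates, in the form considered in \cite{SAC}, are
\begin{align*}
\LS(\pi_Q)&=\cips(\pi_Q)+\sqrt{\frac{2\big[\cips(\pi_Q)+1/\tau\big]\eps}{\tau}}+\frac{2\eps}{\tau},\\
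\Cn(\pi_Q)&=\inf_{\lambda>0}\frac{1-\exp\big(-\tau\lambda\cips(\pi_Q)-\eps\big)}{\tau(e^\lambda-1)}.
\end{align*}
We write an infimum because it need not be attained. When $\KL=\infty$, we read $\LS(\pi_Q)=+\infty$ and $e^{-\infty}=0$.

\begin{proposition}[{\cite[Proposition 4.2]{SAC}}]\label{prop:catoni}
Fix $P$, $\tau\in(0,1]$ and $\delta\in(0,1]$ before the data are drawn. With probability at least $1-\delta$, every $Q$ satisfies $R(\pi_Q)\le\Cn(\pi_Q)$.
\end{proposition}

The proof is in Appendix~\ref{app:catoni}. The main theorem is a deterministic statement.

\begin{theorem}[{\cite[Theorem 4.3]{SAC}}, with an explicit gap]\label{thm:main}
For every dataset $\mathcal D_n$, all distributions $P,Q$, and all $\tau,\delta\in(0,1]$,
\[
\Cn(\pi_Q)\le\LS(\pi_Q).
\]
If $\KL<\infty$, then moreover $\Cn(\pi_Q)\le\LS(\pi_Q)-\eps/\tau$.
\end{theorem}

\begin{tcolorbox}
After rescaling, the exponent in Catoni's bound is $\lambda q+\eps$. At $\lambda=\sqrt{2\eps/q}$, it equals $q(\lambda+\lambda^2/2)$. This is at most $q(e^\lambda-1)$, and the factor $e^\lambda-1$ cancels against the denominator of the bound.
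\end{tcolorbox}

Appendix~\ref{app:main} writes this out. Together, the two results give $R(\pi_Q)\le\LS(\pi_Q)$ on the same event, which is Proposition 4.1 of \cite{SAC}.

\subsection{Adding a control variate}

Let $g(u)=(e^u-1-u)/u^2$, with $g(0)=1/2$. The formula $g(u)=\int_0^1(1-s)e^{su}\,ds$ shows that $g$ is positive and increasing on $\mathbb R$. For each logged context, define
\[
B_i(\pi)=\E_{a\sim\pi(\cdot|x_i)}\left[1-\frac{\pi_0(a|x_i)}{\max\{\pi_0(a|x_i),\tau\}}\right],
\qquad
V_i(\pi)=\E_{a\sim\pi(\cdot|x_i)}\left[\frac{\pi_0(a|x_i)}{\max\{\pi_0(a|x_i),\tau\}^2}\right].
\]
Their averages $\Bn=\frac1n\sum_iB_i$ and $\Vn=\frac1n\sum_iV_i$ are the conditional bias and second moment of \cite{SAC}.

\begin{proposition}\label{prop:bern}
Fix $P$, $\xi\in[-1,0]$, $\tau,\delta\in(0,1]$ and a set $\Lambda$ of $n_\Lambda$ positive numbers before the data are drawn. Put $l_\xi=\max\{\xi^2,(1+\xi)^2\}$ and $b=(1+\xi)/\tau$. With probability at least $1-\delta$, every $Q$ satisfies
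\begin{align*}
R(\pi_Q)\le{}&\cvc(\pi_Q)-\xi\Bn(\pi_Q)+\sqrt{\frac{\KL+\ln(4\sqrt n/\delta)}{2n}}\\
&+\min_{\lambda\in\Lambda}\left\{\frac{\KL+\ln(2n_\Lambda/\delta)}{\lambda n}+\lambda l_\xi\, g(\lambda b)\,\Vn(\pi_Q)\right\}.
\end{align*}
\end{proposition}

Proposition 4.4 of \cite{SAC} has $b-\xi\ge b$ in place of $b$, so it follows because $g$ is increasing. Appendix~\ref{app:bern} gives the proof, and also covers several interactions per context.

\section{Conclusion}

The comparison theorem of \cite{SAC} follows from evaluating Catoni's bound at $\lambda=\sqrt{2\eps/q}$. The risk bounds around it follow from a change of measure, an elementary binomial sum and the moment generating function of a two-valued variable. No assumption is added and no constant is weakened.

\appendix

\section{PROOFS}

\subsection{Policies from one uniform variable}\label{app:mix}

Let $F_x(a)=\sum_{a'\le a}\pi(a'|x)$, with $F_x(0)=0$, and let $U$ be uniform on $(0,1]$. Define
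\[
f_U(x,a)=\mathbf 1[F_x(a-1)<U\le F_x(a)].
\]
For each $x$, exactly one action has score $1$, and it is $a$ with probability $\pi(a|x)$. Theorem~\ref{thm:mix} follows by taking $Q_\pi$ to be the law of $f_U$ on the $\sigma$-algebra generated by the evaluations $f\mapsto f(x,a)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume $\eps<\infty$, since otherwise $\LS(\pi_Q)=+\infty$. Substituting $\tau\cips(\pi_Q)=q-1$ in the definitions gives
\begin{equation}\label{eq:rescale}
1+\tau\Cn(\pi_Q)=\inf_{\lambda>0}\frac{1-e^{-(\lambda q+\eps)}}{1-e^{-\lambda}},
\qquad
1+\tau\LS(\pi_Q)=q+\sqrt{2q\eps}+2\eps .
\end{equation}
If $q>0$, take $\lambda=\sqrt{2\eps/q}$, so that $s:=\lambda q+\eps=q(\lambda+\lambda^2/2)\le q(e^\lambda-1)$. Since $1-e^{-s}\le s$,
\[
1+\tau\Cn(\pi_Q)\;\le\;\frac{s}{1-e^{-\lambda}}\;=\;\frac{s}{e^\lambda-1}+s\;\le\;q+s\;=\;q+\sqrt{2q\eps}+\eps .
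\]
If $q=0$, letting $\lambda\to\infty$ gives $1+\tau\Cn(\pi_Q)\le1-e^{-\eps}\le\eps$. In both cases the upper bound equals $1+\tau\LS(\pi_Q)-\eps$. \qed

\subsection{Proof of Proposition \ref{prop:catoni}}\label{app:catoni}

From now on we consider only $Q$ with $\KL<\infty$. For the other posteriors, $\Cn(\pi_Q)=0\ge R(\pi_Q)$ and the bound of Proposition~\ref{prop:bern} is infinite. We start with the standard change of measure \cite{DV,Catoni}.

\begin{lemma}\label{lem:com}
Let $H\ge0$ be a measurable function of $\theta$ and the data, with $\E H(\theta)\le A$ for each $\theta$. With probability at least $1-\delta$, all $Q$ and all bounded measurable $h$ with $e^h\le H$ satisfy $\E_Q[h]\le\KL+\ln(A/\delta)$.
\end{lemma}

\begin{proof}
By Tonelli's theorem and Markov's inequality, $\E_P[H]\le A/\delta$ with probability at least $1-\delta$. With $\rho=dQ/dP$, Jensen's inequality gives $\E_Q[h-\ln\rho]\le\ln\E_Q[e^h/\rho]\le\ln\E_P[H]$.
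\end{proof}

The constant $2\sqrt n$ comes from the next lemma. For integers $i,j\ge0$, with $0^0=1$, let
\[
M(i,j)=\max_{0\le u\le1}\binom{i+j}{i}u^i(1-u)^j=\binom{i+j}{i}\frac{i^i\,j^j}{(i+j)^{i+j}} .
\]

\begin{lemma}\label{lem:sum}
For every $n\ge1$, we have $\sum_{k=0}^nM(k,n-k)\le2\sqrt n$.
\end{lemma}

\begin{proof}
For $j\ge1$, the ratio $M(i,j+1)/M(i,j)=(1+\frac1j)^j\big/(1+\frac1{i+j})^{i+j}$ is at most $1$. Hence, for $1\le i\le j$,
\[
M(i,j)\le M(i,i)=\prod_{r=1}^i\frac{2r-1}{2r}\le\prod_{r=1}^i\sqrt{\frac{2r-1}{2r+1}}=\frac1{\sqrt{2i+1}} .
\]
The bound also holds for $i=0$, and $M$ is symmetric. In increasing order, the $n+1$ numbers $2\min\{k,n-k\}+1$ are $1,1,3,3,5,\dots$, so they are termwise at least $1,1,2,3,4,\dots$. The sum is therefore at most
\[
2+\sum_{r=2}^n\frac1{\sqrt r}\le2+\int_1^n\frac{dt}{\sqrt t}=2\sqrt n. \qedhere
\]
\end{proof}

Let $z_1,\dots,z_n$ be i.i.d.\ and let $\ell(\theta,z)\in[0,1]$ be a measurable loss. Write $p_\theta=\E\,\ell(\theta,z_1)$ and $q_\theta=\frac1n\sum_i\ell(\theta,z_i)$, and let $p_Q,q_Q$ be their $Q$-averages. Set $\Phi_\lambda(p)=-\ln(1-p+pe^{-\lambda})$. The following is the known version of Catoni's bound that is uniform in $\lambda$ \cite{Letarte,RTS}.

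\begin{lemma}\label{lem:unif}
With probability at least $1-\delta$, all $Q$ and all $\lambda>0$ satisfy $\Phi_\lambda(p_Q)\le\lambda q_Q+\eps$.
\end{lemma}

\begin{proof}
Let $h_\lambda(\theta)=n[\Phi_\lambda(p_\theta)-\lambda q_\theta]$ and $H=\sup_{\lambda>0}e^{h_\lambda}$. Rational $\lambda$ suffice in this supremum, so $H$ is measurable.

Fix $\theta$ and write $p=p_\theta$. Given the data, toss $n$ independent coins with head probabilities $\ell(\theta,z_i)$, and let $N$ count the heads. The conditional mean of $N$ is $nq_\theta$, so $e^{-\lambda nq_\theta}\le\E[e^{-\lambda N}\mid z_1,\dots,z_n]$ by Jensen's inequality. Unconditionally, $N$ is binomial with parameters $n$ and $p$. With $u_\lambda=pe^{-\lambda}/(1-p+pe^{-\lambda})\in[0,1]$, Lemma~\ref{lem:sum} gives
\[
\E H(\theta)\le\E\sup_{\lambda>0}\frac{e^{-\lambda N}}{(1-p+pe^{-\lambda})^n}
=\sum_{k=0}^n\sup_{\lambda>0}\binom nk u_\lambda^k(1-u_\lambda)^{n-k}\le2\sqrt n .
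\]
Lemma~\ref{lem:com} now yields $\E_Q[h_\lambda]\le n\eps$ for all $Q$ and $\lambda$ on a single event of probability at least $1-\delta$. Finally, $\Phi_\lambda(p_Q)\le\E_Q[\Phi_\lambda(p_\theta)]$ because $\Phi_\lambda$ is convex.
\end{proof}

To prove the proposition, apply Lemma~\ref{lem:unif} to
\[
\ell(\theta,(x,a))=1+\frac{\tau\,d_\theta(a|x)\,c(x,a)}{\max\{\pi_0(a|x),\tau\}}\in[0,1].
\]
Here $q_Q=q$. Also $p_Q\ge1+\tau R(\pi_Q)$, because $c\le0$ and $\pi_0/\max\{\pi_0,\tau\}\le1$. Solving the inequality of the lemma for $p_Q$ gives
\[
1+\tau R(\pi_Q)\le p_Q\le\frac{1-e^{-(\lambda q+\eps)}}{1-e^{-\lambda}}\qquad\text{for all }\lambda>0 .
\]
By \eqref{eq:rescale}, this says that $R(\pi_Q)\le\Cn(\pi_Q)$. \qed

\subsection{Proof of Proposition \ref{prop:bern}, with repeated interactions}\label{app:bern}

We allow a fixed number $m_i\ge1$ of actions $a_i^j\sim\pi_0(\cdot|x_i)$ at the $i$-th context, all independent given the contexts. In $\cvc$, the $i$-th summand becomes the average over these $m_i$ actions. We prove the proposition with $\lambda l_\xi g(\lambda b)\Vn$ replaced by
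\[
W_\lambda(\pi)=\frac{\lambda l_\xi}{n}\sum_{i=1}^n\frac{g(\lambda b/m_i)}{m_i}\,V_i(\pi).
\]
Taking all $m_i=1$ gives Proposition~\ref{prop:bern}. The general case implies Proposition A.2 of \cite{SAC}, whose temperature is our $n\lambda$.

As in \cite{Kuzborskij,SAC}, we treat actions and contexts separately, through the conditional risk $\bar R(\pi)=\frac1n\sum_i\E_{a\sim\pi(\cdot|x_i)}[c(x_i,a)]$.

\paragraph{Actions.} The computation below is Bennett's \cite{Bennett}, applied to an uncentered two-valued variable. Uncentered exponential moments are also used for other off-policy estimators in \cite{GNP,SAAC}.

Condition on the contexts, fix $\theta$ and $i$, and put
\[
r=\pi_0(a_\theta(x_i)|x_i),\qquad w=\frac1{\max\{r,\tau\}},\qquad y=c(x_i,a_\theta(x_i))-\xi .
\]
The weighted cost
\[
Y_{ij}=\frac{d_\theta(a_i^j|x_i)}{\max\{\pi_0(a_i^j|x_i),\tau\}}\,\big(c(x_i,a_i^j)-\xi\big)
\]
equals $wy$ with probability $r$, and $0$ otherwise. At the policy $d_\theta$, we have $B_i=1-rw\ge0$ and $V_i=rw^2$. For $t>0$, the inequality $\ln(1+v)\le v$ gives
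\begin{align*}
\ln\E e^{-tY_{ij}}\le r(e^{-twy}-1)
&=-ty+tyB_i+t^2y^2g(-twy)V_i\\
&\le-ty-t\xi B_i+t^2l_\xi\,g(tb)V_i ,
\end{align*}
where we used $y\le-\xi$, $y^2\le l_\xi$ and $-wy\le b$. Take $t=\lambda/m_i$ and sum over $i$ and $j$. By independence, $\E e^{h(\theta)}\le1$ for
\[
h(\theta)=\lambda n\big[\bar R(d_\theta)-\cvc(d_\theta)+\xi\Bn(d_\theta)-W_\lambda(d_\theta)\big].
\]
Each term in the bracket is affine in the policy. Apply Lemma~\ref{lem:com} to $H=e^h$ at level $\delta/(2n_\Lambda)$, for each $\lambda\in\Lambda$. With probability at least $1-\delta/2$, conditionally on the contexts and hence unconditionally, all $Q$ and all $\lambda\in\Lambda$ satisfy
\begin{equation}\label{eq:actions}
\bar R(\pi_Q)\le\cvc(\pi_Q)-\xi\Bn(\pi_Q)+W_\lambda(\pi_Q)+\frac{\KL+\ln(2n_\Lambda/\delta)}{\lambda n}.
\end{equation}

\paragraph{Contexts.} We derive McAllester's square-root bound from Lemma~\ref{lem:unif} by Hoeffding's calculation \cite{Hoeffding}. The function $\lambda\mapsto\Phi_\lambda(p)$ has value $0$ and slope $p$ at $\lambda=0$, and its second derivative is $-u_\lambda(1-u_\lambda)\ge-1/4$. Thus $\Phi_\lambda(p)\ge\lambda p-\lambda^2/8$. At $\lambda=\sqrt{8\eps}$, Lemma~\ref{lem:unif} therefore gives $p_Q\le q_Q+\sqrt{\eps/2}$.

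Use this for the loss $\ell(\theta,x)=1+c(x,a_\theta(x))$, with $\delta/2$ in place of $\delta$. With probability at least $1-\delta/2$, all $Q$ satisfy
\begin{equation}\label{eq:contexts}
R(\pi_Q)\le\bar R(\pi_Q)+\sqrt{\frac{\KL+\ln(4\sqrt n/\delta)}{2n}} .
\end{equation}
Inequalities \eqref{eq:actions} and \eqref{eq:contexts} hold together with probability at least $1-\delta$. Combining them and minimizing over $\lambda\in\Lambda$ completes the proof. \qed

\end{document}
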